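# Matching Performance Bounds for Graphical Record Linkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Record linkage groups noisy records according to the latent entities that produced them. Steorts, Barnes and Neiswanger used Fano's inequality to bound the misclassification probability from below when the latent values are given. We prove matching lower and upper bounds that hold whether the latent values are known, observed with noise, or unknown. Among $N$ entities, the records of each entity split into *cores*, defined by comparing log-likelihood ratios with $\ln N$. Cores can be recovered, and links between cores cannot. The bounds hold in finite samples and for any record density. At any fixed accuracy they locate the threshold up to an additive constant, whereas the closest earlier results need concentrated likelihood ratios and a margin proportional to $\ln N$. We obtain explicit limiting errors for categorical and string data and extend them to Kolchin partition models.

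## 1 Introduction

Record linkage, also called entity resolution, asks which records in a collection of noisy databases describe the same individual. Graphical record linkage [15, 17] treats this as a clustering problem in which every record is a distorted copy of a latent entity. The number of entities is comparable to the number of records, so most entities are seen only a few times and their true values cannot be estimated consistently.

Steorts, Barnes and Neiswanger [16] gave performance bounds for these models. Their main theorem holds the latent values fixed and shows that a record is misclassified with probability at least
$$1-\frac{\gamma+\ln 2}{\ln (N-1)},\tag{1}$$
where $\gamma$ bounds the Kullback–Leibler (KL) divergence between two linkage structures. No upper bound on the error accompanies (1), and it does not reflect the cost of not knowing the latent values.

We determine the smallest achievable error. Theorem 1 places it between two values of one explicit function, which involves only the records of a single entity. The lower bound holds for every estimator, and a simple merging rule attains the upper bound. For the models of [16] we then give a formula for the error with a uniform remainder, and evaluate it both for many weak fields and for a few strong ones.

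### 1.1 Prior work

The distortion mechanism goes back to Copas and Hilton [4], and linking pairs by likelihood ratios to Fellegi and Sunter [8]. Johndrow, Lum and Dunson [10] showed that accurate linkage is impossible in several Gaussian and noiseless settings. Chachamovitz and Weinberger [2] bounded the error exponent for perfect clustering of noisy sequences. When the latent values are known exactly, classifying a record amounts to decoding a random code, and the bounds of Feinstein [7] and Verdú and Han [18] apply. We claim no novelty in that special case, and the form of our bounds is modelled on theirs.

Sharp thresholds are known for aligning two databases [5, 6, 20] and for planted structures with independent edge weights [9]. The closest work is that of Wang and Hu [19] on several databases, each listing an entity at most once. They show that two databases can be almost completely matched if some set of databases containing both has *shared information* above $(1+\epsilon)\ln N$. If all such sets fall below $(1-\epsilon)\ln N$, no positive fraction can be matched. Shared information is built from expected log-likelihood ratios, and their characterization relies on concentration of those ratios.

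Theorem 1 replaces the margin $\epsilon\ln N$ by a constant and removes the concentration requirement. It therefore gives the value of the error inside the critical window, and also in models where expected information gives the wrong answer (Remark 2). We do not address exact recovery, which [19] also studies.

Our cores are a pointwise version of the info-clusters of Chan et al. [3], and our upper bound uses the partition tests of [19]. The main new argument is the lower bound. It compares the truth with a posterior draw, as in the planting arguments of [1, 12], and controls that draw by adding a sparse Poisson process of cluster fragments to the model.

Section 2 reviews the models, and Section 3 gives the bounds. Section 4 treats Kolchin partition priors. Sections 5 and 6 give numerical values and open questions. An example and the remaining proofs are in the appendices.

## 2 Bayesian Record Linkage

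We pool the databases into $n$ records with $p$ fields, each field taking finitely many values. There are $N$ latent entities. The following draws are made independently:
$$\Lambda_i\sim\text{Uniform}(1,\dots,N),\qquad Y_{a\ell}\sim\theta_\ell,\qquad X_{i\ell}\mid \Lambda,Y\sim K_\ell(\cdot\mid Y_{\Lambda_i\ell}).\tag{2}$$
As in the theorems of [16], the parameters $\theta_\ell$ and $K_\ell$ are fixed and known.

### 2.1 Categorical and String Fields

A categorical field [17] is redrawn from $\theta_\ell$ with probability $\beta_\ell$:
$$K_\ell(x\mid y)=(1-\beta_\ell)1\{x=y\}+\beta_\ell\theta_\ell(x).$$
For a string field [15], the redrawn value instead has probability proportional to $\theta_\ell(x)e^{-c\,d(x,y)}$, where $d$ is a string distance. Unless we say otherwise, the kernels $K_\ell$ are arbitrary.

### 2.2 Misclassification

The labels $\Lambda$ induce a partition $z$ of the records. When $Y$ is unknown, only $z$ is identifiable. The number of records misclassified by a partition $\hat z$ is
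$$\operatorname{mis}(\hat z,z)=\min_\sigma\sum_{B\in z}|B\setminus\sigma(B)|,$$
where $\sigma$ matches blocks of $z$ one-to-one with blocks of $\hat z$, and $\sigma(B)=\emptyset$ for unmatched $B$. Let $\mathrm{Err}$ be the minimum of $\mathbb E\operatorname{mis}(\hat z,z)/n$ over all estimators.

The labels become identifiable if we also observe a *register* $U_1,\dots,U_N$. Here $U_{a\ell}$ is the output of a known finite channel with input $Y_{a\ell}$, drawn with independent noise. Let $\mathrm{Err}^\circ$ be the minimum of $n^{-1}\sum_i\Pr(\hat\Lambda_i\ne\Lambda_i)$ over estimators that see the records and the register. For $U=Y$, this is the probability bounded in (1), averaged over $Y$.

## 3 Performance Bounds of Record Linkage

We prove the main theorem in a setting that contains (2), Kolchin partition models, and database alignment with any joint density.

Records take values in a standard Borel space with a $\sigma$-finite nonatomic measure $\nu$. Discrete records are put in this form by attaching an independent uniform mark to each. For functions of finite sets, write
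$$\int f(D)\,dD=\sum_{d\ge0}\frac1{d!}\int f(\{x_1,\dots,x_d\})\,d\nu^{\otimes d}.$$
Expanding both sides shows that
$$\int\!\cdots\!\int f(A_1,\dots,A_j)\,dA_1\cdots dA_j=\int\sum_{A_1\sqcup\dots\sqcup A_j=D}f(A_1,\dots,A_j)\,dD.\tag{3}$$

Let $w$ be the density of the set of records of one entity, restricted to nonempty sets, so that $\int w\le1$. Under the *reference law* $P$, the partition $z$ is a Poisson process of blocks with intensity $Nw(B)\,dB$. We observe the union $X$ of its blocks. By (3), the pair $(X,z)$ has density $e^{-N\int w}\prod_{B\in z}Nw(B)$.

The true law of $z$ may be any $Q$ with $D_{\rm KL}(Q\|P)\le h$ and $\bar n=\mathbb E_Q|X|\in(0,\infty)$. Expectations are under $Q$ unless marked. If there is a register, its entries count as records of a recognizable type, one in each block, and the other records are called *ordinary*.

Fix an integer $k\ge2$. Call a block *small* if it has at most $k$ records, and *large* otherwise. Let $\tau\bar n$ be the expected number of records in large blocks. For $1\le|D|\le k$, put
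$$\rho(D)=\int w(D\cup A)\,1\{|D\cup A|\le k\}\,dA .$$
Choose a finite function $r\ge\rho$ on these sets and a number $R\ge\max(1,\int r)$. The choice $r=\rho$, $R=2^k$ is always available.

**Definition.** A set $D$ with $2\le|D|\le k$ is *cohesive at level $u$* if
$$r(D)>e^{u(|\pi|-1)}\prod_{A\in\pi}r(A)$$
for every partition $\pi$ of $D$ into at least two parts. Join two records of a small block $B$ if a cohesive subset of $B$ contains both. The connected components are the *cores* of $B$.

Let $\Delta(u)$ be the expected sum, over small blocks, of the block size minus the size of its largest core. With a register, let $\Delta^\circ(u)$ be the expected number of records in small blocks that lie outside the core of their register entry. Both functions are nondecreasing in $u$.

Our estimator is *capped merging at level $u$*. Start from singletons and visit each cohesive subset $D$ of $X$ once, in any order. Merge the current blocks that meet $D$ if their union has at most $k$ records. With a register, assign each output block containing exactly one entry to that entry, and assign the remaining records arbitrarily.

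### 3.1 Matching Bounds for General Data

**Theorem 1.** *Let $0<\eta\le1$, and put*
$$t=(k+1)\ln(k/\eta),\qquad \delta=(h+\eta RN)/\bar n .$$

*i) For every estimator, the expected number of misclassified records is at least*
$$\Delta(\ln N-t)-2k^2\delta^{1/3}\,\bar n .$$

*ii) For capped merging at level $\ln N+t$, it is at most*
$$\Delta(\ln N+t)+(2k^4\delta+k^2\tau)\,\bar n .$$

*Both statements also hold for assignment to a register, with $\Delta^\circ$ in place of $\Delta$.*

Thus, up to the stated remainders, the best that can be done is to find the cores. The shift $t$ depends on neither $N$ nor the distribution of the records.

**Remark 1.** Suppose that exactly $N$ independent entities each appear once in each of $k$ databases, as in [19]. Include the database label in the record. Then $Q$ is $P$ conditioned on having $N$ blocks, so we may take $h=1+\frac12\ln N$, $\tau=0$ and $R=2^k$.

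The proof uses two standard facts. The first is the Donsker–Varadhan inequality: for $f>0$,
$$\mathbb E_Q\ln f\le D_{\rm KL}(Q\|P)+\ln\mathbb E_Pf.\tag{4}$$
The second is the multivariate Mecke formula [11, Chapter 4]. It says that the expected sum of a nonnegative function over ordered $j$-tuples of distinct points of a Poisson process equals its integral against the $j$-fold product of the intensity. With (3), it gives
$$\mathbb E_P\sum_{\substack{B_1,\dots,B_j\in z\\ \text{distinct, small}}}\ \sum_{\emptyset\ne A_i\subseteq B_i}f(A_1,\dots,A_j)=\int f(A_1,\dots,A_j)\prod_{i=1}^jN\rho(A_i)\,dA_i .\tag{5}$$

Call a family of nonempty subsets of $X$ *separated* if no block of $z$ meets two of its members. The empty family is separated.

**Lemma 1.** *Suppose that $\phi(C)\ge0$ depends only on the nonempty set $C\subseteq X$ and the blocks of $z$ that meet it. Then*
$$\mathbb E_P\sum_{\mathcal C\text{ separated}}\ \prod_{C\in\mathcal C}\phi(C)=\exp\Big(\mathbb E_P\sum_C\phi(C)\Big).$$

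*Proof.* For a nonempty set $S$ of blocks, let $\psi(S)$ be the sum of $\phi(C)$ over the sets $C$ that meet exactly the blocks in $S$. The sum over ordered separated $j$-tuples equals the sum of $\prod_i\psi(S_i)$ over disjoint $S_1,\dots,S_j\subseteq z$. By the Mecke formula, its mean is $(\mathbb E_P\sum_S\psi(S))^j$. Divide by $j!$ and sum over $j\ge0$. ∎

*Proof of Theorem 1.* We begin with (i), taking cohesion and cores at level $\ln N-t$. Call a pair of records *hidden* if they lie in different cores of the same small block. We will show that every set $\mathcal E$ of pairs computed from $X$ satisfies
$$\mathbb E\,\#\{\text{hidden pairs in }\mathcal E\}\le k^2\big(\tfrac32\,\delta\,\bar n\,\mathbb E|\mathcal E|\big)^{1/2}.\tag{6}$$
Assume for now that $w$ vanishes on large sets.

**Step 1: a posterior draw.** Given $X$, draw $z'$ from $Q(\cdot\mid X)$, independently of $z$. Call a set $C\subseteq X$ with $|C|\le k$ *weak* if, for some $B\in z$, the set $C\cap B$ has at least two elements and is not cohesive. Let $V$ be the number of weak blocks of $z'$, and let $W(z,z')$ be the number of separated families of them.

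A block of $z'$ shares a block of $z$ with at most $k(k-1)$ other blocks of $z'$. Greedy selection therefore gives a separated family of at least $V/k^2$ weak blocks. All its subfamilies are separated, so
$$V\le k^2\log_2W.\tag{7}$$

**Step 2: adding fragments.** With sums running over all partitions $y$ of $X$, define
$$Z(X)=\sum_y\prod_{A\in y}Nw(A),\qquad Z_\eta(X)=\sum_y\prod_{A\in y}N\big(w(A)+\eta r(A)\big),$$
where $r=0$ on large sets. By (3), $\int Z_\eta(X)\,dX=\exp(N\int w+\eta N\int r)$. Hence
$$\mathbb E_P[Z_\eta/Z]\le e^{\eta RN}.\tag{8}$$
Set $g(C)=0$ if $w(C)=0$, and otherwise set
$$g(C)=\frac{Nw(C)}{\max_\pi\prod_{A\in\pi}\eta Nr(A)},$$
where the maximum is over all partitions of $C$. The denominator is positive because $r(C)\ge w(C)$.

Let $\mathcal C$ be a family of disjoint subsets of $X$. In $Z_\eta(X)$, keep only the partitions that split every $C\in\mathcal C$ according to a fixed maximizing $\pi$. This gives
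$$P(\mathcal C\subseteq y\mid X)=\frac{Z(X\setminus\bigcup\mathcal C)}{Z(X)}\prod_{C\in\mathcal C}Nw(C)\le\frac{Z_\eta(X)}{Z(X)}\prod_{C\in\mathcal C}g(C).$$
Let $G(z)$ be the sum of $\prod_{C\in\mathcal C}g(C)$ over separated families of weak sets. Summing the last display over these families, we obtain
$$\sum_yP(y\mid X)\,W(z,y)\le\frac{Z_\eta(X)}{Z(X)}\,G(z).\tag{9}$$

**Step 3: the total weight of weak sets.** The blocks of $z$ cut a weak set $C$ into pieces $D,A_1,\dots,A_j$, where $j\ge0$, $|D|\ge2$, and $D$ is not cohesive. Some partition $\pi$ of $D$ into at least two parts therefore satisfies
$$\prod_{A\in\pi}Nr(A)\ge e^{t(|\pi|-1)}Nr(D)\ge e^tN\rho(D).$$
The partition $\pi\cup\{A_1,\dots,A_j\}$ of $C$ has at most $k$ parts. Using it in the definition of $g$ gives
$$g(C)\,N\rho(D)\prod_iN\rho(A_i)\le\eta^{-k}e^{-t}Nw(C).$$
Apply (5), with a factor $1/j!$ for the order of the $A_i$, then sum over $j$ and use (3). A set of at most $k$ elements has at most $k^k$ partitions with a distinguished part. Thus
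$$\mathbb E_P\sum_{C\text{ weak}}g(C)\le (k/\eta)^ke^{-t}N\le\eta RN .$$
Lemma 1 now gives
$$\mathbb E_PG\le e^{\eta RN}.\tag{10}$$

**Step 4: change of measure.** Apply (4) to $z'$ conditionally on $(X,z)$, and use (9):
$$\mathbb E\ln W\le\mathbb E\,D_{\rm KL}\big(Q(\cdot\mid X)\,\|\,P(\cdot\mid X)\big)+\mathbb E\ln(Z_\eta/Z)+\mathbb E\ln G.$$
By (4) and (8), the second term is at most $D_{\rm KL}(Q_X\|P_X)+\eta RN$. By (4) and (10), the third is at most $h+\eta RN$. The chain rule for KL divergence gives $\mathbb E\ln W\le2\delta\bar n$. By (7), $\mathbb EV\le3k^2\delta\bar n$.

Let $q_e$ be the posterior probability that the pair $e$ is hidden. Given $X$, with probability at least $q_e^2$ the pair is hidden in $z$ and also lies in one block of $z'$. That block is then weak, and it contains at most $k^2/2$ pairs. Hence
$$\mathbb E\sum_eq_e^2\le\tfrac32k^4(h+\eta RN).\tag{11}$$

If large blocks are possible, reveal and remove them. Under $P$ they are independent of the small blocks. By the chain rule, the conditional law of the small blocks under $Q$ has average divergence at most $h$ from their law under $P$. Since (11) is affine in $h$, it remains true with $q_e$ conditioned also on the large blocks. The Cauchy–Schwarz inequality, applied to $\mathbb E\sum_{e\in\mathcal E}q_e$, proves (6).

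**Step 5: from pairs to records.** We may assume $\delta\le1$, since otherwise (i) is trivial. Given $\hat z$, let $\mathcal E$ consist of the pairs inside those of its blocks that have size at most $\delta^{-1/3}$. Then $|\mathcal E|\le\delta^{-1/3}|X|/2$, and $\hat z$ has at most $\delta^{1/3}|X|$ other blocks.

Consider a small $B\in z$ and any matching $\sigma$. If $\sigma(B)$ is one of these other blocks, use $|B\cap\sigma(B)|\le k$. Otherwise, $|B\cap\sigma(B)|$ is at most the size of the largest core of $B$ plus the number of hidden pairs in $\sigma(B)$. Indeed, if we fix one record of the intersection, every record of the intersection outside its core forms a hidden pair with it. By (6),
$$\mathbb E\operatorname{mis}(\hat z,z)\ge\Delta(\ln N-t)-k\delta^{1/3}\bar n-k^2\big(\tfrac34\big)^{1/2}\delta^{1/3}\bar n .$$

With a register, let $\mathcal E$ pair each ordinary record with the entry assigned to it, so that $|\mathcal E|\le|X|$. A correctly assigned record outside the core of its entry contributes a hidden pair. By (6), the expected number of these is at most $2k^2\delta^{1/2}\bar n$. This proves (i).

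For (ii), take cohesion and cores at level $\ln N+t$. Call a cohesive set *false* if it meets at least two blocks of $z$ and meets no large block. If a false set $D$ has pieces $A_1,\dots,A_j$, cohesion gives $\prod_iN\rho(A_i)\le e^{-t}Nr(D)$. By (5) and (3), the expected number of false sets under $P$ is at most $k^ke^{-t}RN\le\eta RN$.

Take a largest separated family of false sets, and let $V'$ be its size. There are at least $2^{V'}$ separated families of false sets, so Lemma 1 and (4) give $\mathbb EV'\le\delta\bar n/\ln2$. Let $\Gamma$ be the union of the large blocks and the blocks met by the chosen family. Then
$$\mathbb E|\Gamma|\le(2k^2\delta+\tau)\bar n .$$
By maximality, every cohesive set disjoint from $\Gamma$ lies within one small block of $z$.

Each block formed by capped merging is connected by cohesive sets that it contains. An output block disjoint from $\Gamma$ therefore lies within one core. Call $B\in z$ *clean* if every output block meeting $B$ is disjoint from $\Gamma$.

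Let $D$ be a cohesive subset of a clean block. When $D$ is visited, all current blocks meeting it lie in the core containing $D$. Their union has at most $k$ records, so they are merged. Hence the cores of every clean block are output blocks.

The output block of a record in $\Gamma$ meets at most $k$ small blocks, and at most $k-1$ if that record belongs to a large block. All records of large blocks lie in $\Gamma$. So at most $k^2|\Gamma|$ records belong to blocks that are not clean. Matching each clean block to its largest core, or using the core of its register entry, proves (ii). ∎

### 3.2 Bounds for String and Categorical Data

We return to model (2). For a collection $D$ of records, possibly including a register entry, let $m(D)$ be the probability of their values given that they come from one entity. Without an entry,
$$m(D)=\prod_\ell\sum_y\theta_\ell(y)\prod_{x\in D}K_\ell(x_\ell\mid y).$$
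Put
$$\iota(D,\pi)=\ln\frac{m(D)}{\prod_{A\in\pi}m(A)}.$$
Here $D$ is cohesive at level $u$ when $\iota(D,\pi)>(|\pi|-1)u$ for all $\pi$ with at least two parts. We place no cap on its size.

Consider one entity with $S\sim\text{Binomial}(n,1/N)$ ordinary records. Without a register, let $L(u)$ be the size of its largest core, with $L=0$ if $S=0$. With a register, let $L^\circ(u)$ be the number of ordinary records in the core of its entry. Define
$$F(u)=\frac{\mathbb E[S-L(u)]}{\mathbb ES},\qquad F^\circ(u)=\frac{\mathbb E[S-L^\circ(u)]}{\mathbb ES}.$$

Call field $\ell$ *$b$-regular* if $K_\ell(x\mid y)\ge b$ for all $x,y$, and two records of one entity have mutual information at least $b$ in that field. With a register, we also require mutual information at least $b$ between a record and its entry in that field.

**Theorem 2.** *Let $0<b<1$ and $b\le n/N\le1/b$. There are constants $c_1,c_2$, depending only on $b$, such that the following hold.*

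*i) For arbitrary fields and any $2\le v\le N^{1/3}$,*
$$F(\ln N-c_1\ln^2v)-\frac{c_1\ln^3v}{v}\ \le\ \mathrm{Err}\ \le\ F(\ln N+c_1\ln^2v)+\frac{c_1\ln^3v}{v}.$$

*ii) If at least $p_0$ fields are $b$-regular and $v=\min(p_0^{1/2},N^{1/3})\ge2$, then*
$$|\mathrm{Err}-F(\ln N)|\le\frac{c_2\ln^3v}{v}.$$

*Both statements also hold for $\mathrm{Err}^\circ$ and $F^\circ$.*

The remainders do not depend on the other fields or on the sizes of their alphabets. The next theorem evaluates the error in two opposite regimes. We write $\Phi$ for the standard normal distribution function.

**Theorem 3.** *Let $N\to\infty$ and $n/N\to\lambda\in(0,\infty)$, and put $\mu_s=e^{-\lambda}\lambda^s/s!$.*

*i) Suppose that $p\to\infty$ and all fields are $b$-regular for a fixed $b$. For $s$ records of one entity, let $T_s$ and $\sigma_s^2$ be the mean and variance of $\ln[m(X_1,\dots,X_s)/\prod_im(X_i)]$. Then*
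$$\mathrm{Err}=\frac1\lambda\sum_{s\ge2}(s-1)\,\mu_s\,\Phi\!\left(\frac{(s-1)\ln N-T_s}{\sigma_s}\right)+o(1).$$

*ii) Suppose that $p$ is fixed and the fields are categorical, with fixed $\beta_\ell\in(0,1)$ and $\theta_\ell$ uniform on $M_\ell=N^{a_\ell+o(1)}$ values, where $a_\ell>0$. Assume that no combination of the $a_\ell$ with nonnegative integer coefficients is a positive integer. Draw $S\sim\mu$, and form sets $H_1,\dots,H_p$ by putting each element of $\{1,\dots,S\}$ in $H_\ell$ independently with probability $1-\beta_\ell$. Let $L^*$ be the size of the largest core when $D$ is declared cohesive if*
$$\sum_\ell a_\ell\big(\#\{A\in\pi:A\cap H_\ell\ne\emptyset\}-1\big)_+>|\pi|-1\tag{12}$$
*for all partitions $\pi$ of $D$ into at least two parts. Then $\mathrm{Err}\to\mathbb E[S-L^*]/\lambda$.*

In (i), the error has a step at $\ln N=T_s/(s-1)$ for each cluster size $s$. These locations are the shared-information thresholds of [19], and the formula gives the error throughout each step.

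**Remark 2.** Take one field in (ii), with irrational $a_1>1$. The cohesive sets are the subsets of $H_1$ with at least two elements, so
$$\mathrm{Err}\to\beta_1-\big(e^{-\lambda(1-\beta_1)}-e^{-\lambda}\big)/\lambda>0 .$$
Yet two records of one entity have mutual information at least $(1-\beta_1)^2\ln M_1-\ln2$, by data processing applied to the event that they agree. This can be an arbitrarily large multiple of $\ln N$. Comparing expected information with $\ln N$ would thus wrongly predict vanishing error.

The preceding bounds have additive remainders. For small $N$ or very small errors, the following elementary complement is more useful.

**Theorem 4.** *Let $n\ge2$, $N\ge3$ and $\omega=\sum_{x,x'}\min\{m(x,x'),Nm(x)m(x')\}$. For arbitrary fields,*
$$\frac{(n-1)(N-1)}{4N^2}\Big(1-\frac2N\Big)^{n-2}\omega\ \le\ \mathrm{Err}\ \le\ \frac{n-1}{N}\,\omega .$$

**Remark 3.** Some shift in the level is necessary in Theorems 1 and 2(i). Take $n=N$ and one undistorted uniform field with $M>N$ values. Then $F(\ln N+t)=0$ for all $t<\ln(M/N)$, while Theorem 4 shows that $\mathrm{Err}$ has order $N/M$. Additive accuracy $\epsilon$ therefore requires a shift of at least $\ln(1/\epsilon)-O(1)$.

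Theorems 2–4 are proved in Appendix B.

## 4 Kolchin Partition Models

A Kolchin partition model [13, 21] draws the number of blocks from a law $\kappa$, draws their sizes independently from a law $\mu$ on the positive integers, and conditions the sizes to sum to $n$. Records are allocated to blocks uniformly at random. Each block then receives independent latent values and records as in (2).

The bound of [16] is the same for all such priors. The optimal error does depend on the prior, and under the conditions below it does so only through $\mu$.

**Theorem 5.** *Fix $\mu$ with mean $\lambda$ and finite third moment, and put $N=n/\lambda$. The law $\kappa$ and the fields may depend on $n$. Suppose that the conditioning event has probability $e^{-o(n)}$ and that, given this event, $|z|/N\to1$ in probability. Define $F$ with $S\sim\mu$. Then for every sequence $t_n\to\infty$,*
$$F(\ln N-t_n)-o(1)\le\mathrm{Err}\le F(\ln N+t_n)+o(1).$$
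*Both parts of Theorem 3 hold with this $\mu$.*

The hypotheses hold, for example, when all blocks have one fixed size $s$ and there are $n/s$ of them. By the local central limit theorem, they also hold when $\mu$ is aperiodic and there are $\lfloor n/\lambda\rfloor$ blocks.

*Proof.* Take $w(B)=\mu_{|B|}\,|B|!\,m(B)$. Then $r(D)=k^{|D|}m(D)$ and $R=e^k$ are admissible, and the powers of $k$ cancel in the definition of cohesion.

On the conditioning event, $dQ/dP\le e^{o(n)}/\mathrm{Poi}_N(|z|)$, where $\mathrm{Poi}_N$ is the Poisson mass function. By Stirling's formula, $-\ln\mathrm{Poi}_N(j)$ is $O(n)$ uniformly for $j\le n$, and is $o(n)$ when $j/N\to1$. Hence we may take $h=o(n)$.

Under $P$, the number $N_s$ of blocks of size $s$ is Poisson with mean $N\mu_s$. Applying (4) to $e^{\pm\epsilon N_s}$ with $0<\epsilon\le1$ gives
$$|\mathbb E_QN_s-N\mu_s|\le h/\epsilon+\epsilon N.$$
Thus $\mathbb E_QN_s/N\to\mu_s$. For fixed $k$, it follows that $\tau\to\tau_k=\lambda^{-1}\sum_{s>k}s\mu_s$, and that $|\Delta(u)/n-F(u)|\le\tau_k+o(1)$ uniformly in $u$.

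Apply Theorem 1 and let $n\to\infty$, then $\eta\to0$, then $k\to\infty$. The moment assumption gives $k^2\tau_k\to0$, which proves the display. The proof of Theorem 3 uses only this display and calculations at fixed $s$, so it applies unchanged. ∎

## 5 Numerical Illustration and Discussion

We evaluate the formulas for a field used in the experiments of [16]: ten equally likely values, with $\beta=0.6$. We take $n=N\to\infty$ and let $p$ grow in proportion to $\ln N$. The numbers below come from closed forms, without simulation.

In one field, a record and its latent value have mutual information $0.46\ln4.6+0.54\ln0.6\approx0.4261$. Similarly, $T_2/p\approx0.08584$ and $T_3/p\approx0.2317$.

We give (1) its more favourable reading, in which $\gamma$ sums over the fields of a single record. Each field on which two entities differ then contributes $0.8\ln(1/0.06)\approx2.25$ to $\gamma$. Two entities typically differ on nine fields in ten.

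| $p/\ln N$ (rounded) | Limiting behaviour |
|---|---|
| above 0.50 | the bound (1) is vacuous |
| below 2.35 | $\mathrm{Err}^\circ\to1$ even if $U=Y$, and $\mathrm{Err}\to e^{-1}\approx0.368$ |
| above 2.35 | $\mathrm{Err}^\circ\to0$ if $U=Y$ |
| just below 8.63 | $\mathrm{Err}\to5/(6e)\approx0.307$ |
| between 8.63 and 11.65 | $\mathrm{Err}\to1/(2e)\approx0.184$ |
| above 11.65 | $\mathrm{Err}\to0$ |

The statements about $U=Y$ are the classical random coding threshold, and the values of $\mathrm{Err}$ come from Theorem 3(i). The value $e^{-1}$ is the error of linking nothing.

### 5.1 Discussion of Results

In this example, vanishing error needs about five times as many fields when the latent values are unknown as when they are known. It needs more than twenty times the number at which (1) stops being informative. Experiments that hold the latent values fixed can therefore be very optimistic.

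To assess a proposed set of fields, a user can estimate $F$ by simulating one entity at a time, with no sampling over linkage structures. If $F$ is nearly constant around $\ln N$, Theorem 2 identifies that value with the optimal error for large $N$. The constants in the remainders are large, so Theorem 4 is the better numerical guarantee for small databases.

## 6 Future Directions

We have characterized the optimal misclassification rate of graphical record linkage, up to a constant shift in $\ln N$ at any fixed accuracy. Three questions remain.

First, when $F$ changes appreciably within a bounded distance of $\ln N$, our two bounds differ and we do not determine the exact error. Second, we treat $\theta$ and $\beta$ as known. The lower bounds persist when these must be learned, but the upper bounds need a further argument. Third, capped merging examines of order $n^k$ sets. This is polynomial at any fixed accuracy, and it would be useful to know what error is attainable in nearly quadratic time.

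## A Example of the Cores of an Entity

In Theorem 3(ii), take three fields with a common irrational exponent $a\in(2/3,1)$. Suppose that an entity has four records, and that the undistorted records in the three fields are
$$H_1=\{1,2,4\},\qquad H_2=\{2,3\},\qquad H_3=\{1,3\}.$$
No pair is cohesive, because no pair agrees on more than one field and $a<1$. The triple $\{1,2,3\}$ is cohesive: each split into two parts scores $2a>1$ in (12), and the split into singletons scores $3a>2$. Splitting record 4 off any set scores at most $a<1$. The cores are therefore $\{1,2,3\}$ and $\{4\}$.

## B Derivation of Theorems 2–4

*Proof of Theorem 2.* Put $\lambda=n/N$, and write $d(D)$ for the number of ordinary records in $D$. Take
$$w(B)=e^{-\lambda}\lambda^{d(B)}m(B),\qquad r(D)=\lambda^{d(D)}m(D),\qquad R=2e^\lambda .$$
With a register, $w$ is restricted to sets with exactly one entry, and $m=0$ on sets with more than one. Summing out the other records shows that $r\ge\rho$. The powers of $\lambda$ cancel in the definition of cohesion. The record indices and register labels are uniformly random orderings independent of $z$, so discarding them loses no information.

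The law $P$ is generated by a Poisson$(N)$ number of entities, each with a Poisson$(\lambda)$ number of ordinary records. Model (2) results from conditioning on $N$ entities and $n$ ordinary records. Since $\mathrm{Poi}_j(j)\ge1/(e\sqrt j)$, we may take $h=2+\frac12\ln(Nn)$.

Here $\bar n$ equals $n$ or $n+N$. A union bound gives $\tau\le2\lambda^{k-1}/(k-1)!$. Also $0\le F(u)-\Delta(u)/n\le\tau\bar n/n$, and likewise with a register.

Choose $\eta=v^{-3}$ and $k=O(\ln v)$ large enough that $\tau\le1/v$. Implied constants in this proof depend only on $b$. Since $N\ge v^3$, we have $\delta=O(v^{-3}\ln v)$ and $t=O(\ln^2v)$. Theorem 1 and the monotonicity of $F$ and $F^\circ$ give (i).

For (ii) we use the Kolmogorov–Rogozin inequality [14]. Suppose that $\xi_\ell$ are independent and that each lies in any closed interval of length $a$ with probability at most $1-\epsilon_\ell$. Then their sum lies in any such interval with probability at most an absolute constant times $(\sum_\ell\epsilon_\ell)^{-1/2}$.

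Fix an entity with $s$ ordinary records, a subset $D$ of its records, and a partition $\pi$ of $D$ into at least two parts. Then $\iota(D,\pi)$ is a sum of independent terms $\iota_\ell$, one for each field.

Consider a regular field, and condition on the register value if $D$ contains the entry. Then $\iota_\ell$ is the log-ratio of two probability mass functions, both with all values in $[b^s,1]$. Hence $|\iota_\ell|\le s\ln(1/b)$ and $\Pr(\iota_\ell\le0)\ge b^s$. Unconditionally, data processing applied to two elements in different parts gives $\mathbb E\iota_\ell\ge b$. It follows that $\Pr(\iota_\ell>b/2)\ge b/(2s\ln(1/b))$. For some $c_0=c_0(b)>0$, therefore,
$$\Pr(\iota_\ell\le0)\ge c_0^s,\qquad\Pr(\iota_\ell>b/2)\ge c_0^s.\tag{13}$$
So $\iota(D,\pi)$ lies in any given interval of length $b/2$ with probability $O((p_0c_0^s)^{-1/2})$.

Put $t'=c_1\ln^2v$. The cores at levels $\ln N\pm t'$ agree unless some $\iota(D,\pi)$ lies in a specified interval of length at most $2st'$. The number of pairs $(D,\pi)$ is at most the Bell number $\mathrm B_{s+2}$, and $\Pr(S=s)\le\lambda^s/s!$. Hence
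$$F(\ln N+t')-F(\ln N-t')=O\Big(\frac{t'}{\sqrt{p_0}}\sum_{s\ge1}\frac{\lambda^s}{s!}\,s^2\,\mathrm B_{s+2}\,c_0^{-s/2}\Big),$$
and the same bound holds for $F^\circ$. The series is bounded in terms of $b$, because $\sum_s\mathrm B_sx^s/s!=\exp(e^x-1)$ is entire. Together with (i), this proves (ii). ∎

*Proof of Theorem 3.* By Theorem 2(i), $\mathrm{Err}$ lies between $F(\ln N-t_n)-o(1)$ and $F(\ln N+t_n)+o(1)$ for every $t_n\to\infty$. The law of $S$ converges to $\mu$ and is uniformly integrable. It is therefore enough to consider an entity with a fixed number $s\ge2$ of records.

For (i), let $I_j=I(X_{j+1};X_1,\dots,X_j)$ for records of one entity. By exchangeability, $I_j$ is nondecreasing. By the chain rule, $u_d=T_d/(d-1)$ is the average of $I_1,\dots,I_{d-1}$. We first show that
$$I_2-I_1=I(X_3;X_2\mid X_1)\ge pb^5/2.\tag{14}$$

Work in one field, and put $\zeta=\sum_x\operatorname{Var}K(x\mid Y)$. Bounding KL divergence by $\chi^2$ divergence gives
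$$b\le\sum_{x,x'}\frac{\operatorname{Cov}\big(K(x\mid Y),K(x'\mid Y)\big)^2}{m(x)m(x')}\le\frac{\zeta^2}{b^2}.$$
The posterior of $Y$ given $X_1$ is at least $b$ times its prior, so
$$\sum_x\operatorname{Var}\big(K(x\mid Y)\,\big|\,X_1\big)\ge b\zeta\ge b^{5/2}.$$
This sum is the diagonal part of the $L_1$ distance between the conditional law of $(X_2,X_3)$ and the product of its marginals. Pinsker's inequality, summed over fields, gives (14).

Consequently $u_{d+1}-u_d\ge(I_2-I_1)/(d(d-1))$, which has order $p$. Let $B$ be the set of all $s$ records. For a partition $\pi$ of $B$,
$$\mathbb E\,\iota(B,\pi)=(|\pi|-1)u_s+\sum_{A\in\pi,\ |A|\ge2}(|A|-1)(u_s-u_{|A|}).$$
Every $\iota(D,\pi)$ has variance $O(p)$. Let $J(D)$ be the value of $\iota(D,\pi)/(|\pi|-1)$ at the partition into singletons. By Chebyshev's inequality, with probability tending to one both of the following hold:

- $\iota(B,\pi)/(|\pi|-1)\ge J(B)$ for every $\pi$ with at least two parts.
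- $J(D)<J(B)$ for every proper subset $D$ with $|D|\ge2$.

On this event, for every $u$, we have $L(u)=s$ if $J(B)>u$ and $L(u)=1$ otherwise.

Now $(s-1)J(B)$ is a sum of $p$ independent bounded terms. It has mean $T_s$, and its variance $\sigma_s^2$ has order $p$ by (13). The Berry–Esseen theorem, with any $t_n\to\infty$ such that $t_n=o(\sqrt p)$, proves (i).

For (ii), let $H_\ell$ be the set of records whose field $\ell$ was not redrawn. With probability tending to one, the redrawn values in each field differ from one another and from the latent value. On this event, summing over the latent value shows that field $\ell$ contributes to $m(A)$ a factor of order
$$M_\ell^{-|A|+(|A\cap H_\ell|-1)_+}.$$
Hence $\iota(D,\pi)/\ln N$ converges to the left side of (12). The hypothesis on the $a_\ell$ excludes equality in (12). Taking $t_n\to\infty$ with $t_n=o(\ln N)$ proves (ii). ∎

*Proof of Theorem 4.* Fix an optimal matching between $z$ and $\hat z$. A true block that is not a block of $\hat z$ either contains a misclassified record or is matched to a block containing one. There are thus at most $2\operatorname{mis}(\hat z,z)$ such blocks.

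Say that a pair $\{i,j\}$ *fails* if it is a block of $z$ but not of $\hat z$, or if it is a block of $\hat z$ while $i$ and $j$ are singletons of $z$. Different failing pairs account for different missed true blocks. So at most $2\operatorname{mis}(\hat z,z)$ pairs fail.

Condition on the labels and values of the other $n-2$ records, and let $N_0$ be the number of entities they leave unused. The pair forms a true block with values $(x,x')$ with probability $N_0N^{-2}m(x,x')$. It forms two singletons with these values with probability $N_0(N_0-1)N^{-2}m(x)m(x')$. Whatever the estimator decides, the pair fails in one of these two cases. Its conditional failure probability is therefore at least $N_0(N_0-1)N^{-3}\omega$. Since
$$\mathbb E\,N_0(N_0-1)=N(N-1)(1-2/N)^{n-2},$$
summing over pairs gives the lower bound.

For the upper bound, join $i$ and $j$ when $m(X_i,X_j)>Nm(X_i)m(X_j)$. Each pair is decided wrongly with probability at most $\omega/N$. Group together records that have the same closed neighbourhood in this graph. A record involved in no wrong decision has its true block as its neighbourhood. Matching each true block to the group with that neighbourhood classifies all such records correctly. Hence $\operatorname{mis}(\hat z,z)$ is at most twice the number of wrong decisions, and its mean is at most $n(n-1)\omega/N$. ∎
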